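# A GOE Matrix Is Copositive with Probability exp(−(1/2+o(1)) n^{3/2} ln n), and Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric matrix is copositive when its standard quadratic optimization problem (StQP) has a nonnegative optimal value. Chen and Peng's analysis of random StQPs uses the rarity of positive semidefiniteness, which has probability $\exp(-\Theta(n^2))$ in the Gaussian Orthogonal Ensemble (GOE). We show that copositivity follows a different law: its probability is $\exp(-(\frac12+o(1))n^{3/2}\ln n)$. We also find the exact logarithmic asymptotics when the off-diagonal entries are i.i.d. and centered, with an exponential moment and a sub-Gaussian left tail, and the independent diagonal entries have right tail $\exp(-(\kappa+o(1))t^\alpha)$, $\alpha\ge1$. A GOE matrix conditioned to be copositive is, with high probability, not the sum of a positive semidefinite and a nonnegative matrix, and the optimal solutions of its StQP have $n^{1/2+o(1)}$ positive elements. The completely positive cone has statistical dimension $(1+o(1))n^{3/2}\ln n$.

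**Key words.** Copositive matrix, standard quadratic programming, sparse solutions, random matrices, large deviations.

## 1 Introduction

Our subject is the standard quadratic optimization problem (StQP)

$$v(Q)=\min\ x^TQx \tag{1}$$
$$\text{s.t.}\quad x\in\Delta=\{x\in\mathbb R^n: e^Tx=1,\ x\ge0\}, \tag{2}$$

with a symmetric matrix $Q$. The matrices with $v(Q)\ge0$ form the copositive cone COP. Its dual is the completely positive cone CP, generated by the matrices $xx^T$ with $x\ge0$. A large class of nonconvex quadratic programs can be written as linear programs over these cones [7], and testing copositivity is co-NP-complete [21]. The usual tractable substitute for COP is the cone SPN of sums of a positive semidefinite (PSD) and a nonnegative matrix. Its dual is the cone DNN of nonnegative PSD matrices.

Chen, Peng and Zhang [11] showed that random StQPs have very sparse solutions for a class of distributions. Chen and Peng [10] added the second-order optimality condition to the analysis and proved that, in the GOE, the solution has at most two positive elements with high probability. Chen and Pittel [12] treated further distributions. Chen recently analyzed the probability that the GOE solution is a vertex [9], and proved that the DNN relaxation is exact with high probability in the GOE and some other models [8].

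These results describe typical random matrices, and a typical GOE matrix already has a negative diagonal entry. They therefore do not describe its copositive instances, which are the ones that need a global certificate. A key input in [10] is the probability that a GOE matrix is PSD, which is $\exp(-(\frac{\ln3}{4}+o(1))n^2)$ by Dean and Majumdar [14]. For copositivity, as far as we know, even the order of the logarithm of the probability was unknown. Following Blekherman [4], the papers [18, 23] compare volume radii of compact sections of the above cones up to constant factors. Such a factor changes the volume by $\exp(\Theta(n^2))$, which is too coarse for this question.

We determine this probability on the logarithmic scale and describe the matrices that account for it.

1. In the GOE,
$$\ln P(Q\in\mathrm{COP})=-\left(\tfrac12+o(1)\right)n^{3/2}\ln n. \tag{3}$$
This probability is also the fraction of the Frobenius unit ball occupied by COP.

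2. For independent entries satisfying the tail conditions of Assumption 2.1, we find the asymptotics of $\ln P(v(Q)\ge\lambda_n)$ for every sequence $\lambda_n\to0$ (Theorem 3.5). This covers i.i.d. centered normal or exponential entries, as well as the symmetrized model $(M+M^T)/2$ of [10] under the same conditions.

3. A GOE matrix conditioned on copositivity is close to an unconditioned one plus an explicit shift. With high probability its optimal solutions have $n^{1/2+o(1)}$ positive elements, and its copositivity can be certified with $\exp(n^{1/2+\delta})$ operations, for any fixed $\delta>0$ (Section 4). It lies in SPN with probability at most $\exp(-n^2/80)$ for large $n$.

4. A system of $m$ homogeneous linear equations with GOE coefficients loses its nonzero completely positive solutions at $m\sim n^{3/2}\ln n$. It keeps nonzero DNN solutions at least up to $m=n^2/40$ (Corollary 3.9).

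The mechanism behind (3) is simple. Adding $\varepsilon$ to all entries and $t$ to the diagonal costs about $(n^2\varepsilon^2+nt^2)/2$ in logarithmic probability. A diagonal shift alone would need $t$ of order $\sqrt n$ [20]. But the first shift protects dense vectors and the second protects sparse ones, and together they suffice once $\varepsilon t$ exceeds roughly $\ln(n\varepsilon/t)$. The main work is to show that no other change of the matrix is cheaper. Positivity through a deterministic shift is known for the free field as entropic repulsion [5]. Our proofs also borrow the sorted $\ell_1$ norm from sparse regression [3] and dependent random choice from combinatorics [16].

Section 2 gives the model and the results we cite. Section 3 computes the probabilities. Section 4 studies the StQP of a typical copositive matrix, and Section 5 lists open questions. The appendix proves the upper bound on the probability.

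We write $e$ for the all-ones vector, $E=ee^T$, and $\mathbb E$ for expectation. For matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|$ is the Frobenius norm. The number of nonzero elements of $x$ is $\|x\|_0$, and $a_+=\max(a,0)$. Limits are taken as $n\to\infty$. "With high probability" means with probability $1-o(1)$, and $a\asymp b$ means $a=\Theta(b)$.

## 2 Preliminary Results

The entries $Q_{ij}$, $i\le j$, are independent. The off-diagonal entries are copies of a random variable $\xi$ and the diagonal entries are copies of $\zeta$. Neither law depends on $n$. Let $\Lambda(\theta)=\ln\mathbb E\exp(\theta\xi)$.

**Assumption 2.1.**

*(a) $\mathbb E\xi=0$, $\mathbb E\xi^2=\sigma^2>0$, $\Lambda$ is finite near $0$, and*
$$s^2:=\sup_{\theta>0}\frac{2\Lambda(-\theta)}{\theta^2}<\infty .$$

*(b) For some $\kappa>0$ and $\alpha\ge1$, we have $-\ln P(\zeta\ge t)=(\kappa+o(1))t^\alpha$ as $t\to\infty$.*

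Letting $\theta\to0$ gives $s\ge\sigma$. As in [10], the GOE has $\zeta\sim N(0,1)$ and $\xi\sim N(0,\frac12)$, so $\alpha=2$ and $\kappa=\sigma^2=s^2=\frac12$. A GOE matrix is a standard Gaussian vector for the inner product $\langle\cdot,\cdot\rangle$.

We use Cramér's theorem [15] and the following form of the data processing inequality. If $\tilde P$ has relative entropy $H$ with respect to $P$, then every event $\mathcal A$ satisfies

$$-\ln P(\mathcal A)\le\frac{H+\ln2}{\tilde P(\mathcal A)}. \tag{4}$$

**Proposition 2.2.** *Let $Q$ be GOE, and let $K$ be a closed convex cone of symmetric matrices with nonempty interior and nonzero dual cone $K^*$. Put $D=\operatorname{dist}(Q,K)$.*

*P.1 ([19]) $\operatorname{Var}D\le1$ and $P(Q\in K)\le\exp(-(\mathbb ED)^2/2)$.*

*P.2 ([22]) The function $B\mapsto\ln P(Q+B\in K)$ is concave.*

*P.3 ([24]) If the law of $Q'$ has relative entropy $H$ with respect to that of $Q+B$, with $B$ deterministic, then there is a coupling with $\mathbb E\|Q'-Q-B\|^2\le2H$.*

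*P.4 ([1]) The statistical dimension of $K^*$ is $\operatorname{sd}(K^*)=\mathbb ED^2$. A uniformly random subspace of codimension $m$ contains a nonzero point of $K^*$ with probability tending to $1$ if $(\operatorname{sd}(K^*)-m)/n\to\infty$, and to $0$ if this ratio tends to $-\infty$.*

We also need two deterministic facts. The first is the first-order optimality condition.

**Proposition 2.3.**

*C.1 If $x^*$ is optimal in (1), then $(Qx^*)_i=v(Q)$ whenever $x_i^*>0$.*

*C.2 ([13]) A symmetric matrix fails to be copositive if and only if some principal submatrix has an entrywise nonpositive inverse.*

## 3 The Probability of Copositivity

We start with a lower bound on a random quadratic form that holds on the whole orthant. For real $0<r\le n$ and $x\in\mathbb R^n$, define

$$w_r=\sqrt{2\ln(n/r)+6\ln\ln n},\qquad \|x\|_*=\sum_{r=1}^n w_r|x|_{(r)},$$

where $|x|_{(1)}\ge\dots\ge|x|_{(n)}$ are the sorted absolute values. This is a norm, and it is monotone on the orthant. Splitting the sum at $k$ gives

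$$\|x\|_*\le w_k\|x\|_1+w_1\sqrt k\,\|x\|_2\qquad(0<k\le n). \tag{5}$$

**Lemma 3.1.** *Let $W$ be a random symmetric matrix with zero diagonal. Suppose that, for some $b>0$ and all $c_{ij}\ge0$,*
$$\mathbb E\exp\Big(-\sum_{i<j}c_{ij}W_{ij}\Big)\le\exp\Big(\frac{b^2}2\sum_{i<j}c_{ij}^2\Big).$$
*Then, with probability $1-O(1/\ln n)$,*
$$-x^TWx\le 2b\,(1+2/\ln n)^2\,\|x\|_2\|x\|_*\qquad\text{for all }x\ge0.$$

*Proof.* Put $\gamma=1/\ln n$. Let $\mathcal G$ consist of $0$ and the numbers $1,(1+\gamma)^{-1},(1+\gamma)^{-2},\dots$, down to the first that is at most $n^{-2}$. For large $n$, at most $(9n\ln^2n/r)^r$ vectors $y\in\mathcal G^n$ have $\|y\|_0=r$. For such a vector let

$$Z(y)=\sum_{i<j:\ y_iy_j>0}\max(y_i,y_j)W_{ij}.$$

The squares of the coefficients sum to at most $r\|y\|_2^2$. Hence

$$P\big(-Z(y)>b\|y\|_2\,rw_r\big)\le\exp(-rw_r^2/2)=\Big(\frac r{n\ln^3n}\Big)^r.$$

Outside an event of probability $\sum_{r\ge1}(9/\ln n)^r$, none of these deviations occurs. Assume this from now on.

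Take $y\in\mathcal G^n$ and relabel so that $y_1\ge\dots\ge y_n\ge y_{n+1}=0$. Let $y^{(r)}$ retain only the first $r$ coordinates. Since $y_iy_j=y_i\sum_{r\ge j}(y_r-y_{r+1})$ for $i<j$,

$$-y^TWy=-2\sum_r(y_r-y_{r+1})Z(y^{(r)})\le2b\|y\|_2\sum_r(y_r-y_{r+1})\,rw_r\le2b\|y\|_2\|y\|_* .$$

The last step uses $rw_r\le w_1+\dots+w_r$.

Now let $x\ge0$, scaled so that $\max_ix_i=1$. The form $x^TWx$ is affine in each coordinate. We can therefore round the coordinates, one at a time, to neighboring points of $\mathcal G$ without increasing it. The resulting vector satisfies $y_i\le(1+\gamma)x_i+n^{-2}$. Thus $\|y\|_2\le(1+2\gamma)\|x\|_2$ and $\|y\|_*\le(1+2\gamma)\|x\|_*$, which proves the lemma. □

### 3.1 General Distributions

Assumption 2.1 is in force in this subsection. Call a sequence $\lambda=\lambda_n$ *admissible* if either $\lambda_n\to0$, or $\lambda_n$ is bounded, $\xi$ is normal and $\alpha>1$. Define

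$$L=\ln\big(n^{\alpha/(\alpha+2)}+n\lambda^2\big),\qquad f_1(t)=\kappa nt^\alpha,\qquad f_2(t)=\frac{n^2}{4\sigma^2}\Big(\lambda+\frac{2s^2L}{t}\Big)_+^2,$$

$$R=R_n(\lambda)=\min_{t>0}\,\{f_1(t)+f_2(t)\}. \tag{6}$$

The natural scales in this minimization are

$$\varepsilon_0=\Big(\frac{\ln^\alpha n}{n}\Big)^{1/(\alpha+2)},\qquad \nu=|\lambda|+\varepsilon_0,\qquad t_0=\frac{\ln n}{\nu}.$$

From the definitions, $t_0\to\infty$, $t_0=o(n)$, $L\asymp\ln n$, and

$$0\le\ln(n\nu^2)-L=O(\ln\ln n),\qquad n^2\varepsilon_0^2=n\Big(\frac{\ln n}{\varepsilon_0}\Big)^\alpha\ge nt_0^\alpha . \tag{7}$$

By passing to subsequences, it suffices to treat two cases. In **Case I**, $\lambda/\varepsilon_0$ is bounded above. In **Case II**, $\lambda/\varepsilon_0\to+\infty$.

**Lemma 3.2.** *Let $\lambda$ be admissible. In Case I, $R\asymp nt_0^\alpha$, and there are constants $0<c_1<c_2$ with*
$$f_2(2c_1t_0)>R,\qquad f_1(c_2t_0)\ge3R$$
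*for large $n$. In Case II, $R=(1+o(1))n^2\lambda^2/(4\sigma^2)$, and $t=\ln n/\varepsilon_0$ attains this value asymptotically.*

*Proof.* In Case I take $t=4s^2L/\nu\asymp t_0$. If $\lambda\le-\varepsilon_0$, then $f_2(t)=0$. Otherwise $\nu\asymp\varepsilon_0$ and $f_2(t)=O(n^2\varepsilon_0^2)=O(nt_0^\alpha)$. So $R=O(nt_0^\alpha)$, which gives $c_2$.

For small $u>0$, (7) gives $f_2(ut_0)\ge cn^2\nu^2/u^2\ge cnt_0^\alpha/u^2$, with $c>0$ independent of $u$. This gives $c_1$. Since $f_2$ is nonincreasing, the minimizer in (6) exceeds $2c_1t_0$. Hence $R\asymp nt_0^\alpha$.

In Case II, $f_2\ge n^2\lambda^2/(4\sigma^2)$ everywhere. At $t=\ln n/\varepsilon_0$ we have $f_1(t)=\kappa n^2\varepsilon_0^2$ and $2s^2L/t=O(\varepsilon_0)=o(\lambda)$. □

We first bound the probability from below.

**Theorem 3.3.** *Under Assumption 2.1, every admissible $\lambda$ satisfies $P(v(Q)\ge\lambda)\ge\exp(-(1+o(1))R)$.*

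*Proof.* Let $t$ be the minimizer in (6) in Case I, and let $t=\ln n/\varepsilon_0$ in Case II. In both cases $t_0=O(t)$. Put $\varepsilon=(\lambda+2s^2L/t)_+=O(\nu)$.

Under $\tilde P$, give the off-diagonal entries the tilted law with density $\exp(\eta x-\Lambda(\eta))$ relative to the law of $\xi$, where $\eta\ge0$ and $\Lambda'(\eta)=\varepsilon$. Either $\varepsilon\to0$ or $\xi$ is normal. So $\eta=(1+o(1))\varepsilon/\sigma^2$, and the relative entropy is

$$H=\binom n2\big(\eta\varepsilon-\Lambda(\eta)\big)=(1+o(1))f_2(t).$$

Let $W_{ij}=Q_{ij}-\varepsilon$ for $i\ne j$, and $W_{ii}=0$. We claim that Lemma 3.1 applies under $\tilde P$ with $b=s+o(1)$. This is clear if $\xi$ is normal or $\varepsilon=0$. Otherwise we must bound

$$2\theta^{-2}\big(\Lambda(\eta-\theta)-\Lambda(\eta)+\theta\varepsilon\big),\qquad\theta>0 .$$

For $\theta\le\sqrt\varepsilon$, Taylor's theorem gives $\sigma^2+o(1)$. For $\theta>\sqrt\varepsilon\ge\eta$, we have $\Lambda(\eta-\theta)\le s^2\theta^2/2$ and $\Lambda(\eta)\ge0$, which give at most $s^2+2\sqrt\varepsilon$. The claim follows.

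Use (5) with $k=\nu^{-2}$. By (7), $w_k^2=(2+o(1))L$, and $w_1\sqrt k=o(t)$. Hence there is an event $\mathcal A$, determined by the off-diagonal entries and with $\tilde P(\mathcal A)\to1$, on which all $x\in\Delta$ satisfy

$$-x^TWx\le(2+o(1))\sqrt{2s^2L}\,\|x\|_2+o(t)\|x\|_2^2\le\frac{2s^2L}t+t'\|x\|_2^2 .$$

Here $t'=(1+o(1))t$ is deterministic. If $\mathcal A$ occurs and every $Q_{ii}\ge t'+\varepsilon$, then $x^TQx\ge\varepsilon-2s^2L/t\ge\lambda$ on $\Delta$.

The condition on the diagonal is independent of $\mathcal A$ and has probability $\exp(-(1+o(1))f_1(t))$. Applying (4) to $\mathcal A$ completes the proof. □

The matching upper bound is our key technical result. Its proof occupies the appendix.

**Theorem 3.4.** *Under Assumption 2.1, every admissible $\lambda$ satisfies $P(v(Q)\ge\lambda)\le\exp(-(1-o(1))R)$.*

The two bounds together give the main theorem.

**Theorem 3.5.** *Under Assumption 2.1, every admissible sequence $\lambda_n$ satisfies*
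$$\ln P(v(Q)\ge\lambda_n)=-(1+o(1))R_n(\lambda_n).$$
*In particular,*
$$\ln P(Q\in\mathrm{COP})=-(C_*+o(1))\;n^{\frac{2\alpha+2}{\alpha+2}}(\ln n)^{\frac{2\alpha}{\alpha+2}}, \tag{8}$$
*where*
$$C_*=\frac{\alpha+2}{2}\,\kappa^{\frac2{\alpha+2}}\left(\frac{2\alpha s^4}{(\alpha+2)^2\sigma^2}\right)^{\frac\alpha{\alpha+2}}.$$

*Proof.* Only (8) remains. For $\lambda=0$ we have $L=\frac\alpha{\alpha+2}\ln n$ and $f_2(t)=n^2s^4L^2/(\sigma^2t^2)$. The minimizer satisfies $t^{\alpha+2}=2ns^4L^2/(\alpha\kappa\sigma^2)$, and the minimum is $\frac{\alpha+2}2f_1(t)$. □

For i.i.d. centered normal entries, the right side of (8) is $-(2^{-1/2}+o(1))n^{3/2}\ln n$. For i.i.d. centered exponential entries we have $s=\sigma$, and it is $-((3/4)^{1/3}+o(1))n^{4/3}(\ln n)^{2/3}$.

The variance does not determine the contribution of the off-diagonal law. For example, $s>\sigma$ whenever $\mathbb E\xi^3<0$. The best sub-Gaussian constant plays a comparable role for the largest eigenvalue of a Wigner matrix [2].

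The next result shows that the mean of the off-diagonal entries is a critical level for $v(Q)$.

**Proposition 3.6.** *Under Assumption 2.1, fix $\lambda\ne0$ with $0<P(\xi<\lambda)<1$. Then $-\ln P(v(Q)\ge\lambda)$ has order $n(\ln n)^\alpha$ if $\lambda<0$, and order $n^2$ if $\lambda>0$.*

*Proof.* Below, $c$ denotes various positive constants. Let $\lambda<0$. By Lemma 3.1 and $\|x\|_*\le w_1\|x\|_1$, with high probability the off-diagonal part $W$ of $Q$ satisfies
$$-x^TWx\le|\lambda|+\frac{3s^2\ln n}{|\lambda|}\|x\|_2^2\qquad(x\in\Delta).$$
It then suffices that all $Q_{ii}\ge3s^2\ln n/|\lambda|$. This gives the lower bound on the probability.

For the upper bound, choose $\gamma>0$ with $p=P(\xi\le\lambda-\gamma)>0$, and join $i$ and $j$ when $Q_{ij}\le\lambda-\gamma$. Outside an event of probability $2^n\exp(-cn^{3/2})$, every set of at least $n^{3/4}$ vertices has edge density at least $p/2$. By passing repeatedly to the neighborhood of a vertex of largest degree, we then find a clique of size $m\ge c\ln n$ in every set of at least $n/2$ vertices.

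If $v(Q)\ge\lambda$, the uniform vector on this clique shows that one of its diagonal entries is at least $\lambda+\gamma(m-1)$. So at least half of all diagonal entries exceed $c\ln n$. This has probability at most $\exp(-cn(\ln n)^\alpha)$.

Let $\lambda>0$. The lower bound follows by requiring all entries to be at least $\lambda$. For the upper bound, let $V=\{j:Q_{jj}\le\lambda n/4\}$. Outside an event of probability $\exp(-cn^2)$, we have $|V|\ge n/2$. Then $v(Q)\ge\lambda$ forces the off-diagonal entries in $V\times V$ to sum to at least $\lambda|V|^2/2$. Given the diagonal, this has probability at most $\exp(-cn^2)$. □

### 3.2 Normal Distribution

In the GOE all three regimes have explicit constants.

**Theorem 3.7.** *If $Q$ is GOE and $\lambda$ is fixed, then*
$$-\ln P(v(Q)\ge\lambda)=(1+o(1))\times\begin{cases} n(\ln n)^2/(2\lambda^2),&\lambda<0,\\ \frac12n^{3/2}\ln n,&\lambda=0,\\ \frac12\lambda^2n^2,&\lambda>0.\end{cases}$$

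*Proof.* Apply Theorem 3.5. The case $\lambda=0$ is (8), and $\lambda>0$ is Case II of Lemma 3.2. For $\lambda<0$ we have $L=\ln n+O(1)$. The term $f_2$ vanishes at $t=L/|\lambda|$ and has order at least $n^2$ when $t\le(1-\delta)L/|\lambda|$, for any fixed $\delta>0$. Hence $R=(1+o(1))f_1(L/|\lambda|)$. □

We next compare COP and CP with their semidefinite substitutes.

**Theorem 3.8.** *We have $\operatorname{sd}(\mathrm{CP})=(1+o(1))n^{3/2}\ln n$. For large $n$, $\operatorname{sd}(\mathrm{DNN})\ge n^2/36$, and a GOE matrix satisfies*
$$P(Q\in\mathrm{SPN}\mid Q\in\mathrm{COP})\le\exp(-n^2/80).$$

*Proof.* Let $D=\operatorname{dist}(Q,\mathrm{COP})$. By P.1 and (3), $\mathbb ED^2\le(1+o(1))n^{3/2}\ln n$.

For the reverse inequality, put $p=\ln n/\sqrt n$ and define $q$ by $P(\xi\le-q)=p$. Then $q^2=(\frac12+o(1))\ln n$. Let $B$ have zero diagonal and $B_{ij}=\mathbf 1\{Q_{ij}\le-q\}$ for $i\neq j$. Set

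$$X=(I+bB)^2\in\mathrm{CP},\qquad b=n^{-3/4}/p .$$

Each entry $(B^2)_{ij}$ is independent of $Q_{ij}$. Therefore

$$\mathbb E\langle Q,X\rangle=2b\,\mathbb E\langle Q,B\rangle\le-(2-o(1))n^{5/4}q .$$

The entries of $B^2$ are binomial, with parameters $(n-2,p^2)$ off the diagonal and $(n-1,p)$ on it. It follows that

$$\mathbb E\|bB\|^2\le\sqrt n/p=o(n),\qquad \mathbb E\|b^2B^2-n^{-1/2}E\|^2=O(p^{-2})=o(n).$$

Thus $\mathbb E\|X\|^2=(1+o(1))\|I+n^{-1/2}E\|^2=(2+o(1))n$. Duality gives $D\|X\|\ge-\langle Q,X\rangle$. By the Cauchy–Schwarz inequality,

$$\mathbb ED^2\ge(2-o(1))\,q^2n^{3/2}=(1-o(1))n^{3/2}\ln n .$$

For SPN, let $S_{ij}=\operatorname{sign}Q_{ij}$ for $i\ne j$, let $S_{ii}=0$, and put $Y=E-S+3\sqrt n\,I$. With high probability the spectral norm of $S$ is at most $3\sqrt n$ [17], so $Y\in\mathrm{DNN}$. By the law of large numbers, with high probability

$$\|Y\|^2=(11+o(1))n^2,\qquad\langle Q,Y\rangle=-(\pi^{-1/2}+o(1))n^2 .$$

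Since $11\pi<36$, we get $\mathbb E\operatorname{dist}(Q,\mathrm{SPN})\ge n/6$ for large $n$. This bounds $\operatorname{sd}(\mathrm{DNN})$. By P.1, $P(Q\in\mathrm{SPN})\le\exp(-n^2/72)$, and (3) finishes the proof. □

Property P.4 now gives a phase transition.

**Corollary 3.9.** *Let $A_1,\dots,A_m$ be independent GOE matrices and fix $\delta>0$. With high probability, the system $\langle A_i,X\rangle=0$, $1\le i\le m$, has*

- *a nonzero completely positive solution if $m\le(1-\delta)n^{3/2}\ln n$;*
- *no such solution if $m\ge(1+\delta)n^{3/2}\ln n$;*
- *a nonzero DNN solution if $m\le n^2/40$.*

## 4 Sparse Solutions to Copositive StQPs

In this section $Q$ is GOE, and $\tilde Q$ is a GOE matrix conditioned on copositivity. Up to scaling, $\tilde Q$ is a uniform point of the intersection of COP with the Frobenius unit ball. Put

$$\varepsilon=n^{-1/4}\sqrt{\tfrac12\ln n},\qquad t=n^{1/4}\sqrt{\tfrac12\ln n}.$$

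Then $\varepsilon t=\frac12\ln n$ and $\|\varepsilon E+tI\|^2=(1+o(1))n^{3/2}\ln n$.

We will twice use Lemma 3.1 in the following form. Suppose that a random symmetric matrix $Q'$ satisfies

$$\mathbb E\exp\langle B,Q'\rangle\le\exp(\|B\|^2/2)\qquad\text{for all symmetric }B. \tag{9}$$

With high probability, all its entries are at most $3\sqrt{\ln n}$ in absolute value. Lemma 3.1 with $b^2=\frac12$ then gives, with high probability,

$$-y^TQ'y\le(\sqrt2+o(1))\|y\|_2\|y\|_*+o(t)\|y\|_2^2\qquad(y\ge0). \tag{10}$$

Also, (5) with $k=\sqrt n/\ln n$ gives

$$\|y\|_*\le(1+o(1))\sqrt{2\varepsilon t}\,\|y\|_1+o(t)\|y\|_2 . \tag{11}$$

The error terms in (10) and (11) are deterministic.

**Theorem 4.1.** *The mean $M=\mathbb E\tilde Q$ has diagonal entries $(1+o(1))t$ and off-diagonal entries $(1+o(1))\varepsilon$, and $\tilde Q-M$ satisfies (9). There is a coupling with*
$$\mathbb E\|\tilde Q-(Q+\varepsilon E+tI)\|^2=o(n^{3/2}\ln n).$$

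*Proof.* Let $g(B)=\ln P(Q+B\in\mathrm{COP})$. Completing the square gives

$$\mathbb E\exp\langle B,\tilde Q\rangle=\exp\big(\|B\|^2/2+g(B)-g(0)\big). \tag{12}$$

So $\nabla g(0)=M$, and P.2 yields

$$g(B)-g(0)\le\langle B,M\rangle. \tag{13}$$

This proves (9) for $\tilde Q-M$. Jensen's inequality in (12), with $B=M$, gives $\|M\|^2\le-2g(0)$.

Apply (10) and (11) to $Q'=Q$. They show that there is a deterministic multiple $A=(1+o(1))(\varepsilon E+tI)$ with $P(Q+A\in\mathrm{COP})\to1$. By (3), $-g(0)=(1+o(1))\|A\|^2/2$.

Fix $u\in(0,1)$. Comparing the laws of $Q+uA$ and $Q+A$ through (4) gives $g(uA)\ge-(1+o(1))(1-u)^2\|A\|^2/2$. Hence, by (13),

$$\langle A,M\rangle\ge(1-u/2-o(1))\|A\|^2 .$$

Since $u$ is arbitrary and $\|M\|^2\le(1+o(1))\|A\|^2$, we obtain $\|M-A\|=o(\|A\|)$. By permutation symmetry, $M$ is constant on the diagonal and constant off it. Each of these two parts carries asymptotically half of $\|A\|^2$, so the entries of $M$ are as stated.

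Finally, the relative entropy of the law of $\tilde Q$ with respect to that of $Q+M$ is $-g(0)-\|M\|^2/2=o(\|A\|^2)$. The coupling follows from P.3. □

The solution for an unconditioned GOE matrix has at most two positive elements with high probability [10]. Conditioning changes this to about $\sqrt n$.

**Theorem 4.2.** *Fix $0<\delta<\frac12$. With high probability, every optimal solution $x^*$ of the StQP with matrix $\tilde Q$ satisfies*
$$\|x^*\|_2^2=\frac{1+o(1)}{\sqrt n},\qquad (1-o(1))\sqrt n\le\|x^*\|_0\le n^{1/2+\delta}.$$

*Proof.* By (13) with $B=-E/n$,
$$P(v(\tilde Q)\ge1/n)\le\exp(-\langle E,M\rangle/n)\to0 .$$
So we may assume $v(\tilde Q)=o(\varepsilon)$. By Theorem 4.1, (10) and (11), with high probability all $x\in\Delta$ satisfy

$$x^T\tilde Qx\ge\big(\sqrt\varepsilon-\sqrt t\,\|x\|_2\big)^2-o\big(\varepsilon+t\|x\|_2^2\big).$$

Hence $\|x^*\|_2^2=(1+o(1))\varepsilon/t$. The lower bound on the support follows from $\|x^*\|_0\|x^*\|_2^2\ge1$.

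For the upper bound, put $r=\lceil n^{1/2+\delta}\rceil$, $\rho=\sqrt{1-2\delta}$ and $\eta=1-\rho$. Let $\mathcal U$ be the set of uniform probability vectors on $r$ coordinates. By (9) and a union bound over at most $n^r$ vectors, with high probability every $u\in\mathcal U$ satisfies

$$u^T\tilde Qu\le u^TMu+2\sqrt{\ln n/r}=(1+o(1))\varepsilon .$$

Moreover, (5) with $k=r/\ln n$ gives $\|u\|_*\le(\rho+o(1))\sqrt{2\varepsilon t}$.

Let $x\in\Delta$ and $y=x+\eta u$. Use (10), the triangle inequality for $\|\cdot\|_*$, the bound (11) for $x$, and $\|x\|_2\le\|y\|_2$. We get

$$\begin{aligned}y^T\tilde Qy&\ge(1-o(1))\big(\varepsilon(1+\eta)^2+t\|y\|_2^2\big)-(2+o(1))(1+\eta\rho)\sqrt{\varepsilon t}\,\|y\|_2\\&\ge\varepsilon\big((1+\eta)^2-(1+\eta\rho)^2-o(1)\big).\end{aligned}$$

Subtract $\eta^2u^T\tilde Qu$. Since $2\eta(1-\rho)-\eta^2\rho^2=\eta^2(2-\rho^2)>\eta^2$, for large $n$ we have

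$$x^T\tilde Qx+2\eta\,u^T\tilde Qx\ge\eta^2\varepsilon\qquad(x\in\Delta,\ u\in\mathcal U). \tag{14}$$

If $\|x^*\|_0\ge r$, choose $u$ supported within the support of $x^*$. By C.1, the left side of (14) at $x=x^*$ equals $(1+2\eta)v(\tilde Q)=o(\varepsilon)$. This is a contradiction. □

Inequality (14) has enough slack to be verified on a grid, as in Bomze and de Klerk [6]. This turns sparsity into a certificate.

**Theorem 4.3.** *Fix $0<\delta<\frac12$. There is a deterministic test, using $\exp(O(n^{1/2+\delta}\ln n))$ arithmetic operations and comparisons, that accepts only copositive matrices and accepts $\tilde Q$ with high probability.*

*Proof.* Keep $r,\eta,\mathcal U$ as above. For a symmetric input $A$, put $B^u=A+\eta(Aue^T+eu^TA)$. Accept if both of the following hold.

1. No principal submatrix of $A$ of order at most $r$ has an entrywise nonpositive inverse.
2. For all $u\in\mathcal U$ and all $z\in\Delta$ with $rz$ integral, $z^TB^uz\ge\max_iB^u_{ii}/r$.

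This takes $n^{O(r)}$ operations.

Suppose that $A$ is accepted. For $x\in\Delta$, let $z$ be the empirical distribution of $r$ independent samples from $x$. Then
$$\mathbb E\,z^TB^uz=\Big(1-\frac1r\Big)x^TB^ux+\frac1r\sum_ix_iB^u_{ii}.$$
So condition 2 makes every $B^u$ copositive. If $v(A)<0$, then condition 1 and C.2 force an optimal $x^*$ to have more than $r$ positive elements. For $u$ supported on $r$ of them, C.1 gives $x^{*T}B^ux^*=(1+2\eta)v(A)<0$, which is impossible. Hence $A$ is copositive.

For $A=\tilde Q$, condition 1 always holds. With high probability, all $B^u_{ii}$ are $O(t)$ and (14) holds. Since $t/r=o(\varepsilon)$, condition 2 follows. □

## 5 Conclusions

We have found the logarithmic asymptotics of the probability of copositivity in the GOE and, more generally, under Assumption 2.1. In the GOE this probability is far larger than that of positive semidefiniteness or of membership in SPN. A copositive matrix chosen uniformly from the Frobenius ball looks, after scaling, like a GOE matrix with two small shifts. Its StQP has solutions with $n^{1/2+o(1)}$ positive elements.

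Several questions remain. First, we obtain only the leading term of the logarithm, and it would be interesting to find the next term in (3). Second, Theorem 4.2 leaves open whether the support has order exactly $\sqrt n$. Third, our assumptions exclude bounded diagonal entries, such as uniform ones, and off-diagonal entries whose left tail is not sub-Gaussian. Finally, for non-normal entries and fixed $\lambda\ne0$, Proposition 3.6 gives the order of the logarithm but not the constant.

## Appendix: Proof of Theorem 3.4

Fix a small $\delta>0$. Constants in $O(\cdot)$ do not depend on $\delta$, while terms $o(\cdot)$ may. It suffices to prove

$$P(v(Q)\ge\lambda)\le\exp\big(-(1-O(\delta))R\big)\qquad\text{for large }n.$$

We use one Chernoff bound. Let $V$ be a fixed set of $N$ indices, and let $c_{jl}=c_{lj}$ be fixed weights that are uniformly $1+o(1)$. If $h=O(\nu)$, then

$$P\Big(\sum_{j\ne l\in V}c_{jl}Q_{jl}\ge hN^2\Big)\le\exp\Big(-(1-o(1))\frac{N^2h_+^2}{4\sigma^2}\Big). \tag{15}$$

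To see this, apply the exponential Markov inequality to the sum over $j<l$ with $\theta=h_+/\sigma^2$. Admissibility gives $\Lambda(\theta c_{jl})=(1+o(1))\sigma^2\theta^2/2$.

Case II follows at once. Let $V=\{j:Q_{jj}\le\delta\lambda n\}$. Then

$$P\big(|V|<(1-\delta)n\big)\le2^n\exp\big(-(\kappa-o(1))\,\delta n(\delta\lambda n)^\alpha\big)\le\exp(-R),$$

because $R\asymp n^2\lambda^2$ and $(\lambda n)^{\alpha-1}/\lambda\to\infty$. If $|V|\ge(1-\delta)n$ and $v(Q)\ge\lambda$, the uniform vector on $V$ gives the event in (15) with $c_{jl}=1$ and $h=(1-2\delta)\lambda$. Conditioning on the diagonal finishes this case.

From now on assume Case I. By Lemma 3.2 and (7), $R/n\to\infty$ and $R\le n^{2-c}$ for some $c>0$.

The argument has three steps. The first estimates the chance that a column has a very negative average over $O(\ln n)$ rows. The second shows that, when the rows are sampled at random, these events are almost pairwise independent for most columns. The third averages a test vector over the sampled rows and reduces the problem to (15).

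**Step 1**

We claim that there are a constant $a>0$, an integer $m_0$, and a map $x\mapsto\hat x\ge x$ with finitely many values in $\mathbb R\cup\{+\infty\}$, such that independent copies $\xi_i$ of $\xi$ satisfy

$$P(\hat\xi_1+\dots+\hat\xi_m\le-am)\ge\exp\Big(-(1+\delta)\frac{ma^2}{2s^2}\Big)\qquad\text{for all multiples }m\text{ of }m_0. \tag{16}$$

If $\xi$ is normal, we can also require $a\ge1/\delta$.

Take a small $\delta'>0$ and choose $\theta>0$ with $\Lambda(-\theta)\ge(1-\delta')s^2\theta^2/2$. Put $a'=-\Lambda'(-\theta)>0$. The Cramér rate of $\xi$ at $-a'$ is

$$\theta a'-\Lambda(-\theta)\le\frac{a'^2}{2(1-\delta')s^2}.$$

Let $a=(1-\delta')a'$. If $\delta'$ is small enough, Cramér's theorem gives an $m_0$ with

$$P(\xi_1+\dots+\xi_{m_0}<-am_0)>\exp\big(-(1+\delta)m_0a^2/(2s^2)\big).$$

Let $\hat x$ be the smallest element of $\{i/J:i\in\mathbb Z,\ |i|\le J^2\}\cup\{+\infty\}$ that is at least $x$. By Fatou's lemma, the last inequality persists for $\hat\xi$ when $J$ is large. Independence of consecutive blocks of length $m_0$ gives (16). For normal $\xi$ every $\theta$ is allowed, so $a$ can be as large as we wish.

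Let $m$ be the largest multiple of $m_0$ with $(1+\delta)ma^2/(2s^2)\le(1-\delta)L$, and let $p$ be the probability on the left of (16). For large $n$,

$$(1-2\delta)\,2s^2L\le a^2m\le2s^2L,\qquad pn\ge\nu^{-2}\exp(\delta L). \tag{17}$$

The second inequality uses (7).

**Step 2**

Let $U$ consist of the $\lceil\delta n\rceil$ indices with the smallest diagonal entries, with ties broken by index. Put $\tau=\max_{i\in U}Q_{ii}$. For $t\ge c_1t_0$,

$$P(\tau>t)\le2^nP(\zeta>t)^{(1-\delta)n}\le\exp\big(-(1-2\delta)f_1(t)\big). \tag{18}$$

Let $V_0=\{j\notin U:Q_{jj}\le Kt_0\}$, where $K=K(\delta)$ is a large constant. Since $R=O(nt_0^\alpha)$, we can choose $K$ so that

$$P\big(|V_0|<(1-3\delta)n\big)\le2^nP(\zeta>Kt_0)^{\delta n}\le\exp(-R).$$

Condition on the diagonal. Below, $c_\delta$ denotes positive constants depending on $\delta$. Outside an event of probability $\exp(-c_\delta n^2)$,

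$$\sum_{i\ne i'\in U}Q_{ii'}\le|U|^2 . \tag{19}$$

Call a pair $j\ne l$ in $V_0$ *regular* if, for all values $u,u'$ of the rounding map, the proportion of $i\in U$ with $(\hat Q_{ij},\hat Q_{il})=(u,u')$ lies within a factor $1\pm(\ln n)^{-2}$ of $P(\hat\xi=u)P(\hat\xi=u')$. By Hoeffding's inequality, a given pair is irregular with probability at most $\exp(-c_\delta n/\ln^4n)$.

Disjoint pairs use disjoint entries. So the probability that there are $\lceil\delta n\rceil$ disjoint irregular pairs is at most

$$\big(n^2\exp(-c_\delta n/\ln^4n)\big)^{\lceil\delta n\rceil}\le\exp(-R).$$

Choose a maximal family of disjoint irregular pairs by a fixed rule, and delete its indices from $V_0$. Call the remaining set $V$, and put $N=|V|$. By maximality, all pairs in $V$ are regular.

Let $\mathcal E$ be the event that (19) holds and $N\ge(1-5\delta)n$. We have shown that $P(\mathcal E^c)\le3\exp(-R)$. Both $\mathcal E$ and $V$ are determined by the diagonal and the rows indexed by $U$. Given these data, the entries $Q_{jl}$ with $j<l$ in $V$ are still independent copies of $\xi$.

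Fix a matrix in $\mathcal E$. Draw $i_1,\dots,i_m$ independently and uniformly from $U$, and write $P'$ and $\mathbb E'$ for this auxiliary randomness. Define

$$S=\Big\{j\in V:\ \sum_{r=1}^m\hat Q_{i_rj}\le-am\Big\}.$$

Consider $j\ne l$ in $V$. By regularity, the joint law of their $2m$ sampled rounded entries is within a pointwise factor $(1\pm(\ln n)^{-2})^m=1+o(1)$ of the law of $2m$ independent copies of $\hat\xi$. Hence, uniformly,

$$P'(j\in S)=(1+o(1))p,\qquad c_{jl}:=p^{-2}P'(j,l\in S)=1+o(1). \tag{20}$$

The weights $c_{jl}$ are also determined by the diagonal and the rows indexed by $U$.

**Step 3**

Let $t\in[c_1t_0,2c_2t_0]$. Suppose that $\mathcal E$ holds, $\tau\le t$ and $v(Q)\ge\lambda$. With $e_i$ denoting the coordinate vectors, put

$$y=\frac1m\sum_{r=1}^me_{i_r},\qquad z=\frac1{pN}\sum_{j\in S}e_j,\qquad\beta=\frac{am}t,\qquad Z=\frac1{N^2}\sum_{j\ne l\in V}c_{jl}Q_{jl}.$$

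By (17), $\beta a=O(\nu)$. Either $\nu\to0$, or $\nu=O(1)$ and $a\ge1/\delta$. In both cases, for large $n$,

$$\beta=O(\delta),\qquad\beta^2=O(\delta\nu). \tag{21}$$

Since $\beta y+z\ge0$, we have

$$(\beta y+z)^TQ(\beta y+z)\ge\lambda(\beta+e^Tz)^2 . \tag{22}$$

We take the $\mathbb E'$-expectation of each term. By (19) and $t=o(n)$,

$$\mathbb E'y^TQy\le\frac tm+\frac t{|U|}+1\le\frac tm+2 .$$

Every $j\in S$ satisfies $(Qy)_j\le-a$. So (20) gives

$$\mathbb E'y^TQz\le-a\,\mathbb E'e^Tz=-(1+o(1))a .$$

By (20) and (17),

$$\mathbb E'z^TQz\le Z+(1+o(1))\frac{Kt_0}{pN}=Z+o(\nu).$$

Finally, $pN\to\infty$ and (20) give $\mathbb E'(\beta+e^Tz)^2=(1+\beta)^2+o(1)$.

Substitute these four estimates into (22), and use (21) and $2\beta a-\beta^2t/m=a^2m/t$. We obtain

$$Z\ge\lambda+\frac{a^2m}t-O(\delta\nu)\ge\lambda+\frac{2s^2L}{(1+C\delta)t},$$

where $C$ does not depend on $\delta$. The last step uses (17) and $\nu\asymp L/t$.

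Now condition on the diagonal and the rows indexed by $U$, and apply (15). On $\mathcal E\cap\{\tau\le t\}$, the conditional probability of $v(Q)\ge\lambda$ is at most

$$\exp\big(-(1-O(\delta))\,f_2((1+C\delta)t)\big). \tag{23}$$

It remains to account for $\tau$. Let $g_k=c_1t_0(1+\delta)^k$ for $0\le k\le k_1$, where $k_1$ is the first index with $g_{k_1}\ge c_2t_0$. The number $k_1$ does not depend on $n$. There are three ranges.

- The event $\tau>g_{k_1}$ has probability at most $\exp(-R)$, by (18) and Lemma 3.2.
- If $\tau\le g_0$, apply (23) with $t=g_0$. For small $\delta$, Lemma 3.2 gives $f_2((1+C\delta)g_0)\ge f_2(2c_1t_0)>R$.
- If $g_{k-1}<\tau\le g_k$ with $1\le k\le k_1$, multiply (18) at $g_{k-1}$ by (23) at $g_k$. With $t'=(1+C\delta)g_k$, the product is at most
$$\exp\big(-(1-O(\delta))(f_1(t')+f_2(t'))\big)\le\exp\big(-(1-O(\delta))R\big).$$

Adding these finitely many contributions and $P(\mathcal E^c)$ proves Theorem 3.4. □
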